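# Counting and Sampling the Solutions of Smooth Integer Programs at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Karger and Karpinski showed how to maximize a *smooth* polynomial $p$ of constant degree $d$ over $\{0,1\}^n$ with additive error $\epsilon n^d$. Their algorithm therefore solves the inequality $p(x)\ge t$, whenever it is solvable, for all thresholds $t$ outside a set of measure $\epsilon n^d$. We strengthen the conclusion from finding one solution to counting and sampling all of them. Under the same hypothesis, and for all $t$ outside a set of measure at most $\epsilon n^d$, a randomized algorithm estimates the number of solutions within a factor $1\pm\delta$ and generates a solution almost uniformly. The inequality is not relaxed, and its solutions may be exponentially rare. The running time is $2^{O(\epsilon^{-2}\log(1/\epsilon))}\mathrm{poly}(n,1/\delta)$. The result extends to any fixed number of smooth inequalities. Unless $\mathcal{NP}=\mathcal{RP}$, some thresholds must be excluded, even far below the optimum.

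## 1 Introduction

An approximation scheme for an $\mathcal{NP}$-hard problem returns one good solution. It does not tell us whether that solution is typical, or how many others are as good. To learn this we must count the solutions that reach a given value, or draw one of them uniformly at random. These tasks can be much harder than search. For example, satisfying a 2-CNF formula is easy, while approximately counting its satisfying assignments is $\mathcal{NP}$-hard.

For dense instances, search is well understood. Arora, Karger and Karpinski [AKK95] expressed many dense problems as the maximization of a smooth polynomial $p$ of degree $d$. Their main theorem finds a $0,1$ vector with $p(x)\ge \mathrm{OPT}-\epsilon n^d$, in time $n^{O(1/\epsilon^2)}$. One way to read it is that the inequality $p(x)\ge t$ can be solved for every feasible threshold $t$ except those in an interval of length $\epsilon n^d$.

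Later schemes are much faster, but they too return a single solution or the optimum value. We show that, with an exceptional set of the same measure, one can count and sample the entire solution set.

### 1.1 Our Results

Three ideas go into the algorithm.

The first is to replace the inequality by a weight that equals 1 on solutions and decays exponentially with the violation. A covering argument shows that, for most thresholds, the solutions carry at least half of the total weight.

The second is a counting analogue of exhaustive sampling. We guess $O(1/\epsilon^2)$ linear statistics of $x$, together with one multiplier for each inequality. Each guess determines a fractional point through a concave program. For suitable multipliers, the entropy of this point predicts the corresponding weight up to a factor $2^{O(1/\epsilon^2)}n^{O(1)}$. The proof needs a form of randomized rounding whose error is constant instead of $\sqrt{n\log n}$.

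The third idea avoids listing the guesses, of which there are $n^{O(1/\epsilon^2)}$ at the required precision. We write their sum as an integral and evaluate it by a dynamic program based on integration by parts. A known random walk then improves the resulting rough estimate to any desired accuracy.

We apply the method to the following problems. Edges and clauses are not repeated.

**MAX-CUT, MAX-DICUT:** The solutions are the vertex sets with at least $t$ edges leaving them.

**MAX-HYPERCUT($d$):** The solutions are the vertex sets that split at least $t$ edges of a hypergraph of dimension $d$.

**MAX-$d$-SAT:** The solutions are the assignments that satisfy at least $t$ clauses of a $d$-CNF formula.

**BISECTION:** The solutions are the sets of $n/2$ vertices with at most $t$ edges leaving them.

**DENSE-$k$-SUBGRAPH:** The solutions are the sets of $k$ vertices that span at least $t$ edges. Here $\alpha n\le k\le(1-\alpha)n$ for a fixed $\alpha>0$.

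**Definition 1.1** *Let $N(t)$ be the number of solutions at threshold $t$. A pair of randomized algorithms* handles $t$ in time $T$ *if, for every $\delta\in(0,1/2)$:*

*(a) the first runs in time $T\cdot\mathrm{poly}(1/\delta)$ and, with probability at least $3/4$, outputs a number in $(1\pm\delta)N(t)$;*

*(b) the second runs in time $T\cdot\mathrm{poly}(\log(1/\delta))$ and outputs a solution or reports failure, and each solution is output with probability $(1\pm\delta)/N(t)$.*

Throughout, $0<\epsilon\le1/2$ and
$$T_\epsilon=2^{O(\epsilon^{-2}\log(1/\epsilon))}\,n^{O(1)} .$$
The exponent of $n$ does not depend on $\epsilon$. Time bounds omit factors polynomial in the bit length of the input numbers.

**Theorem 1.2** *For each problem above, with $d$ fixed and $d=2$ for graphs, all but at most $\epsilon n^d$ integer thresholds can be handled in time $T_\epsilon$.*

This holds for every instance, but it is informative when the objective has range $\Omega(n^d)$. It follows from a general statement about polynomials.

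**Definition 1.3** *Following [AKK95], a polynomial of degree at most $d$ in $n$ variables is* $c$-smooth *if, for $1\le i\le d$, its degree-$i$ coefficients have absolute value at most $cn^{d-i}$. Given $c$-smooth polynomials $p_1,\dots,p_r$, a* solution at threshold $t$ *is an $x\in\{0,1\}^n$ with*
$$p_a(x)\ge t\qquad\text{for } a=1,\dots,r.$$
*We write $p=\min_a p_a$ and $\mathrm{OPT}=\max_x p(x)$.*

Constant terms are unrestricted, so the inequalities may have different right-hand sides.

**Example 1** Take $r$ graphs on one vertex set. Let $p_a$ be the sum of $x_i+x_j-2x_ix_j$ over the edges $\{i,j\}$ of the $a$th graph. These polynomials are 2-smooth, and $N(t)$ is the number of vertex sets that cut at least $t$ edges in every graph.

**Theorem 1.4** *Fix $d$, $r$ and $c$. For all $c$-smooth $p_1,\dots,p_r$ with rational coefficients and every $\epsilon$, there is a set $E\subset\mathbb R$ of measure at most $\epsilon n^d$ such that every rational $t\notin E$ is handled in time $T_\epsilon$. If $p$ is integer valued on $\{0,1\}^n$, then $E$ contains at most $\epsilon n^d$ integers.*

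*The algorithms need not know $E$. For $t\in E$ they run within the same time, and with probability at least $3/4$ the counting algorithm either gives a correct estimate or answers "exceptional".*

**Corollary 1.5** *Under the same hypotheses, given $t_0\le\mathrm{OPT}$, one can choose a random $t\in[t_0-\epsilon n^d,t_0]$ that, with probability at least $0.9$, is handled in time $T_\epsilon$.*

For $r=1$, trying $O(1/\epsilon)$ equally spaced values of $t_0$ recovers the main theorem of [AKK95] in randomized form. Our gain lies in the conclusion. We do not speed up the search for one solution, and our exponent has a factor $\log(1/\epsilon)$ more than the fastest search algorithms.

For search, the exceptional thresholds all lie just below the optimum. Section 4 shows that for counting they cannot be confined there.

### Related Work

Other early schemes for dense instances are due to Fernandez de la Vega [dlV96], Frieze and Kannan [FK99], and Goldreich, Goldwasser and Ron [GGR98]. For dense constraint satisfaction, Mathieu and Schudy [MS08] achieved time $O(n^d)+2^{O(1/\epsilon^2)}$, and Yaroslavtsev [Yar14] achieved $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$. Recent work determines how many variables must be sampled to estimate the optimum [BK26, BW26], and treats families of polynomials over convex sets [BCCF26]. These results do not count solutions or sample them uniformly.

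Algorithms for partition functions of dense models [Ris16, JKM18, JKR19] have multiplicative error $e^{\epsilon n}$. Nonlinear large deviation theory [CD16] describes $N(t)$ up to a factor $e^{o(n)}$ and a shift in $t$.

The closest work is by Koehler, Lee and Risteski [KLR22]. For smooth *quadratic* $p$, their theorem approximates $\sum_x\exp(p(x)/\epsilon n)$ within $1\pm\delta$, and samples from the corresponding Gibbs distribution, in time $n^{O(1/\epsilon^2)}$ for fixed $\delta$. We borrow their use of the Hubbard–Stratonovich transform on the large eigenvalues. A Gibbs distribution is not enough for our problem, even for $d=2$. It concentrates on thresholds where $\ln N$ is near its concave envelope, and $\ln N$ need not be concave.

For one linear inequality, approximate counting is possible at every threshold [Dye03]. For higher degree, De and Servedio [DS14] count deterministically with additive error $\delta2^n$, which says nothing when solutions are exponentially rare. We know of no earlier relative-error algorithm in that regime for general smooth inequalities of degree two or more.

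Counting through a maximum-entropy product distribution follows Barvinok and Hartigan [BH10]. Lemma 2.4 is a discrete relative of a bound of Lacker, Mukherjee and Yeung [LMY22] for log-concave measures. The coupling in Lemma 2.2 is in the style of perturb-and-MAP [PY11]. The recurrences in Lemma 2.7 are a simple case of Griffiths–Dwork reduction (see [BLS13]). The random walk of Section 2.4 is due to Sinclair and Jerrum [SJ89].

## 2 Counting Solutions of Smooth IPs

This section proves Theorem 1.4. Hidden constants depend only on $d$, $r$ and $c$. We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max(s,0)$, and $\sigma(s)=1/(1+e^{-s})$. For $m\in[0,1]^n$, let $\xi_m$ be the product distribution on $\{0,1\}^n$ with mean $m$, and let $H(m)$ be its entropy in nats.

Call a polynomial *$\beta$-scaled* if it is multilinear of degree at most $d$, has no constant term, and has degree-$i$ coefficients of absolute value at most $\beta n^{1-i}$. Since $\sum_i\binom ni n^{-i}\le e$, such a polynomial $g$ satisfies
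$$|g(x)|\le e\beta n,\qquad|\partial_ig(x)|\le e\beta,\qquad|\partial_i\partial_jg(x)|\le e\beta/n \tag{1}$$
for all complex $x$ with $\|x\|_\infty\le1$.

Most of the work goes into a weighted statement. Weights are represented by their logarithms.

**Theorem 2.1** *Let $\beta\ge2$, and let $f=(f_1,\dots,f_r)$ be $\beta$-scaled polynomials with rational coefficients. Let $\phi:\mathbb R^r\to\mathbb R$ be computable to any precision in polynomial time, with $|\phi(v)-\phi(v')|\le\|v-v'\|_1$. Put*
$$w(x)=e^{\phi(f(x))},\qquad Z=\sum_{x\in\{0,1\}^n}w(x),\qquad T=\beta^{O(\beta^2)}n^{O(1)}.$$

*(a) A deterministic algorithm approximates $Z$ within a factor $e^{O(\beta^2)}n^{O(1)}$ in time $T$.*

*(b) A randomized algorithm approximates $Z$ within $1\pm\delta$, with probability $0.99$, in time $T\cdot\mathrm{poly}(1/\delta)$. Another outputs each $x$ with probability $(1\pm\delta)w(x)/Z$ in time $T\cdot\mathrm{poly}(\log(1/\delta))$.*

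If $n\le\beta^2$ we enumerate the cube, so assume $n>\beta^2$. We write $A\lesssim A'$ for $A\le e^{O(\beta^2)}n^{O(1)}A'$.

We begin with the rounding lemma. It says that, with inverse polynomial probability, rounding meets $r$ linear equations up to a constant and also lands near any prescribed typical set.

**Lemma 2.2 (Rounding with Constant Error)** *For each $r$ there is a constant $C$ with the following property. Let $n\ge2$ and $m\in(0,1)^n$, let $a_1,\dots,a_n\in\mathbb R^r$ have norm at most 1, and let $G\subseteq\{0,1\}^n$ have $\xi_m(G)\ge1/2$. Then, with probability at least $n^{-C}$, a point $x\sim\xi_m$ is within Hamming distance $C\sqrt n$ of $G$ and satisfies $\|\sum_i(x_i-m_i)a_i\|\le C$.*

**Proof:** Write $m_i=\sigma(\theta_i)$ and $v_i=\sigma'(\theta_i)=m_i(1-m_i)$. Since $|\sigma''|\le\sigma'$, for $|s|\le1$ we have
$$\sigma'(\theta_i+s)\le3v_i,\qquad|\sigma(\theta_i+s)-m_i-v_is|\le2v_is^2 .$$
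Put $\gamma=40r^2$, $\Lambda=8r^2\gamma$, $V=\Lambda^2I+\sum_iv_ia_ia_i^{\top}$ and $b_i=V^{-1/2}a_i$. Then
$$\|b_i\|\le1/\Lambda,\qquad\Lambda^2V^{-1}+\sum_iv_ib_ib_i^{\top}=I,\qquad\sum_iv_i\|b_i\|^2\le r .$$
On the cube $\mathcal C=[-3\gamma,3\gamma]^r$ we have $|\langle b_i,\zeta\rangle|\le1$.

Let $\tau_1,\dots,\tau_n$ be independent with distribution function $\sigma$. Set $X_i(\zeta)=1$ if $\tau_i\le\theta_i+\langle b_i,\zeta\rangle$, and $X_i(\zeta)=0$ otherwise. Thus $X(0)\sim\xi_m$. Let $\zeta^*$ minimize the strongly convex function
$$\tfrac12\Lambda^2\zeta^{\top}V^{-1}\zeta+\sum_i\big[(\theta_i+\langle b_i,\zeta\rangle-\tau_i)_+-m_i\langle b_i,\zeta\rangle\big].$$
One subgradient at $\zeta$ is $\Gamma(\zeta)=\Lambda^2V^{-1}\zeta+\sum_i(X_i(\zeta)-m_i)b_i$. Call $i$ *undecided* on a set if $\tau_i=\theta_i+\langle b_i,\zeta\rangle$ for some $\zeta$ in that set. We show that each of the following three events has probability at least $0.9$.

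*(i) The minimizer $\zeta^*$ lies in $\mathcal C$.* For fixed $\zeta$ of norm $\gamma$,
$$\|\mathbb E\Gamma(\zeta)-\zeta\|\le2r\gamma^2/\Lambda\le\gamma/(4\sqrt r),\qquad\mathbb E\|\Gamma(\zeta)-\mathbb E\Gamma(\zeta)\|^2\le3r .$$
By Chebyshev's inequality, with probability at least $0.9$ all $2r$ points $\zeta=\pm\gamma e_a$ satisfy $\|\Gamma(\zeta)-\zeta\|\le\gamma/(2\sqrt r)$. Choose such a point with $\langle\zeta,\zeta^*\rangle=\gamma\|\zeta^*\|_\infty$. Convexity gives the middle inequality in
$$\tfrac12\gamma\|\zeta^*\|_\infty\le\langle\Gamma(\zeta),\zeta^*\rangle\le\langle\Gamma(\zeta),\zeta\rangle\le\tfrac32\gamma^2 .$$

*(ii) Only $O(\sqrt n)$ indices are undecided on $\mathcal C$.* Their expected number is $O(\sum_iv_i\|b_i\|)$, which is $O(\sqrt n)$ by Cauchy–Schwarz. Apply Markov's inequality.

*(iii) When $\mathcal C$ is cut into $(10n^2)^r$ equal closed cubical cells, each cell has fewer than $2r$ undecided indices.* On a fixed cell the indices are undecided independently, each with probability at most $1/(10n^2)$. So the failure probability is at most $(10n^2)^r(10n)^{-2r}\le0.1$.

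With probability at least $0.2$, all three events occur and $X(0)\in G$. In that case let $\zeta$ be the center of a cell containing $\zeta^*$. Optimality gives an $\tilde x\in[0,1]^n$, equal to $X(\zeta)$ at every index not undecided on that cell, such that $\Lambda^2V^{-1}\zeta^*+\sum_i(\tilde x_i-m_i)b_i=0$. Multiplying by $V^{1/2}$, we get
$$\Big\|\sum_i(X_i(\zeta)-m_i)a_i\Big\|\le\Lambda\|\zeta^*\|+2r=O(1).$$
By (ii), $X(\zeta)$ is within distance $O(\sqrt n)$ of $G$. Let $G'$ be the set of points that obey these two bounds.

By averaging, some fixed center $\zeta$ has $\Pr[X(\zeta)\in G']=\Omega(n^{-2r})$. The law of $X(\zeta)$ has density $e^{\ell(x)}/\mathbb E_{\xi_m}e^{\ell}$ with respect to $\xi_m$, where $\ell(x)=\langle V^{-1/2}\zeta,\sum_i(x_i-m_i)a_i\rangle$. The denominator is at least 1 by Jensen's inequality, and the numerator is $O(1)$ on $G'$. Hence $\xi_m(G')=\Omega(n^{-2r})$. ■

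### 2.1 Choosing the Statistics

For $\lambda\in[-2,2]^r$, write $f_\lambda=\sum_a\lambda_af_a$. A single matrix controls all the Hessians that we need.

**Lemma 2.3** *In polynomial time one can compute a rational matrix $M\succeq0$ with $M_{ii}=O(\beta^2/n)$ such that*
$$\|\nabla^2f_\lambda(x)v\|^2\le v^{\top}Mv$$
*for all $v\in\mathbb R^n$, all $\lambda\in[-2,2]^r$, and all real $x$ with $\|x\|\le2\sqrt n$.*

**Proof:** Write $\nabla^2f_a(x)=\sum_Ux_UA_{a,U}$, where $|U|\le d-2$ and $x_U=\prod_{i\in U}x_i$. The symmetric matrix $A_{a,U}$ has entries of absolute value at most $\beta n^{-1-|U|}$. Take
$$M=220r\sum_{a,U}n^{|U|}A_{a,U}^2 .$$
Then $M_{ii}\le220r^2e\beta^2/n$. The stated inequality follows from Cauchy–Schwarz, because
$$\sum_{a,U}\lambda_a^2x_U^2n^{-|U|}\le4r\prod_i(1+x_i^2/n)\le4re^4\le220r. \qquad ■$$

Split $M=M_0+M_1$ spectrally, with $M_1$ carrying the eigenvalues above $1/16$. Its rank $k$ is at most $16\operatorname{tr}M=O(\beta^2)$. Let $\Pi$ be the orthogonal projection onto its range, and let $Q=I-\Pi$. Put
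$$B=17M_1=WW^{\top},\qquad W\in\mathbb R^{n\times k}.$$
Since $M$ is rational, $k$ can be computed exactly, and $W$ to any precision, in polynomial time. The statistics that we guess are the coordinates of $W^{\top}x$.

We have $M_1+\Pi\preceq B\preceq17M$, and $v^{\top}\nabla^2f_\lambda v\le\frac12\|v\|^2+\frac12v^{\top}Mv$. Therefore
$$|B_{ij}|=O(\beta^2/n),\qquad\nabla^2f_\lambda-B\preceq I\quad\text{on }[0,1]^n. \tag{2}$$

The next lemma shows that subtracting $B$ makes the nonlinear part of $f_\lambda$ harmless. It uses the exponential Efron–Stein inequality [BLM03, Theorem 2] in the following form. If $Y$ is a function of independent bits, and $\mathcal V(x)$ is the sum of the squared changes in $Y$ caused by flipping each single bit of $x$, then
$$\mathbb Ee^{Y-\mathbb EY}\le\mathbb Ee^{2\mathcal V}.$$

**Lemma 2.4** *Let $m\in[0,1]^n$, $\lambda\in[-2,2]^r$, and $R(y)=f_\lambda(m+y)-f_\lambda(m)-\langle\nabla f_\lambda(m),y\rangle$. If $x\sim\xi_m$ and $y=x-m$, then*
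$$\mathbb E\exp\big(R(y)-\tfrac12y^{\top}By\big)\le e^{O(\beta^2)} .$$

**Proof:** For $\|y\|\le\sqrt n$, Lemma 2.3 gives $\|\nabla R(y)\|^2\le y^{\top}My$. Integrating from $Qy$ to $y$ yields
$$|R(y)-R(Qy)|\le\sqrt{y^{\top}My}\,\|\Pi y\|\le\tfrac12y^{\top}M_0y+\tfrac12y^{\top}By .$$
So $Y=R(Qy)+\frac12y^{\top}M_0y$ satisfies
$$R(y)-\tfrac12y^{\top}By\le Y\le R(y)+y^{\top}M_0y+\tfrac12y^{\top}By .$$
By multilinearity $\mathbb ER(y)=0$. Hence $\mathbb EY=O(\operatorname{tr}M)=O(\beta^2)$.

Since $QMQ=M_0\preceq I/16$, Lemma 2.3 also gives $\|\nabla Y\|\le2\sqrt{y^{\top}M_0y}$ and $|\partial_i^2Y|\le2\sqrt{(M_0)_{ii}}$. Flipping bit $i$ therefore changes $Y$ by at most $|\partial_iY|+\sqrt{(M_0)_{ii}}$. Thus $\mathcal V\le8y^{\top}M_0y+2\operatorname{tr}M_0$.

Let $g$ be a standard Gaussian vector. Hoeffding's bound $\mathbb Ee^{\langle b,y\rangle}\le e^{\|b\|^2/8}$ gives
$$\mathbb Ee^{16y^{\top}M_0y}=\mathbb Ee^{\sqrt{32}\langle M_0^{1/2}g,y\rangle}\le\mathbb Ee^{4g^{\top}M_0g}=\det(I-8M_0)^{-1/2}\le e^{8\operatorname{tr}M_0}.$$
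The exponential Efron–Stein inequality now gives $\mathbb Ee^Y\le e^{O(\beta^2)}$. ■

### 2.2 Reduction to an Integral

A *guess* is a point $u=(\lambda,z)$ of $\mathcal D^+=[-2,2]^r\times\mathbb R^k$. Put
$$q_z(x)=\tfrac12\|W^{\top}x-\sqrt n\,z\|^2 .$$
Since $\nabla^2H\preceq-4I$, the function $f_\lambda-q_z+H$ is strongly concave on $[0,1]^n$ by (2). Its unique maximizer $m=m(u)$ is interior, because $H$ has infinite slope at the boundary. Writing $m_i=\sigma(\theta_i)$, it is characterized by
$$\theta=\nabla f_\lambda(m)-\nabla q_z(m). \tag{3}$$
Define
$$F(u)=f(m),\qquad S(u)=H(m)-q_z(m),\qquad\Psi(u)=S(u)+\phi(F(u)).$$

By (2), we may fix an integer $L=O(\beta)$ with $\|W^{\top}x\|\le(L-1)\sqrt n$ on $[0,1]^n$. Let $\mathcal D=[-1,1]^r\times[-L,L]^k$.

**Lemma 2.5** *There is a $\rho=\beta^{-O(1)}\le1$ such that, for every $u_0\in\mathcal D$, the functions $S$ and $F$ extend holomorphically to the complex polydisc $\|u-u_0\|_\infty\le\rho$. There they are bounded by $n^{O(1)}$ and can be evaluated to any precision in polynomial time.*

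**Proof:** All norms in this proof are sup norms or the operator norms they induce, unless stated otherwise. Equation (3) reads $\theta=\mathcal T(\theta,u)$, where
$$\mathcal T(\theta,u)=\nabla f_\lambda(\sigma(\theta))-B\sigma(\theta)+\sqrt n\,Wz .$$
Let $\theta_0$ be its solution at $u_0$. When $|\operatorname{Im}s|\le1$ we have $|\sigma(s)|\le1$. By (1) and (2), $\mathcal T$ is therefore holomorphic and bounded by $\beta^{O(1)}$ on the unit polydisc around $(\theta_0,u_0)$. Cauchy's estimates bound its first and second derivatives by $\beta^{O(1)}$ on the polydisc of radius $1/2$.

At the center, $\partial_\theta\mathcal T=J\Sigma$. Here $J=\nabla^2f_\lambda-B\preceq I$, and $\Sigma$ is diagonal with entries in $(0,1/4]$. So $I-\Sigma^{1/2}J\Sigma^{1/2}\succeq\frac34I$, and $I-J\Sigma$ has the inverse
$$X=I+J\Sigma^{1/2}(I-\Sigma^{1/2}J\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
The rows of $J$ have Euclidean norm $O(\beta^2/\sqrt n)$. It follows that $X$ has norm $O(\beta^2)$.

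Consider the map $\theta\mapsto\theta+X(\mathcal T(\theta,u)-\theta)$. At $u=u_0$ it fixes $\theta_0$ and has derivative zero there. Hence, for some $\rho_1=\beta^{-O(1)}$, its derivative has norm at most $1/2$ whenever $\theta$ and $u$ are within $\rho_1$ of the center. For some $\rho=\beta^{-O(1)}\le\rho_1$, it moves $\theta_0$ by at most $\rho_1/2$ whenever $u$ is within $\rho$ of $u_0$.

The map is then a contraction of the ball of radius $\rho_1$ around $\theta_0$. Its iterates are holomorphic in $u$ and converge uniformly. For real $u$ the limit is real, so it is the solution of (3).

Since $H(m)=\sum_i[\ln(1+e^{\theta_i})-\theta_im_i]$, both $S$ and $F$ extend and are bounded by $n\beta^{O(1)}=n^{O(1)}$. To evaluate them, find $\theta_0$ by concave maximization and iterate the map. Each step halves the error, and rounding errors do not accumulate. ■

**Lemma 2.6** *We have*
$$Z\;\lesssim\;n^{k/2}\int_{\mathcal D}e^{\Psi}\;\le\;n^{k/2}\int_{\mathcal D^+}e^{\Psi}\;\lesssim\;Z .$$

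**Proof:** Let $Z(z)=\sum_xw(x)e^{-q_z(x)}$. Gaussian integration gives $\int Z(z)\,dz=(2\pi/n)^{k/2}Z$. By the choice of $L$, at least a $2^{-k}$ fraction of this integral comes from $[-L,L]^k$. For $z$ in this box, Lemma 2.5 and Cauchy's estimates show that $\Psi$ is $n^{O(1)}$-Lipschitz in $\lambda\in[-1,1]^r$. So the maximum of $e^\Psi$ over these $\lambda$ is at most $n^{O(1)}$ times its integral over them. It therefore suffices to prove, for every $z$,
$$\max_{\lambda\in[-2,2]^r}e^{\Psi(\lambda,z)}\;\lesssim\;Z(z)\;\lesssim\;\max_{\lambda\in[-1,1]^r}e^{\Psi(\lambda,z)}. \tag{4}$$

Fix $u=(\lambda,z)$, and let $m=m(u)$ and $y=x-m$. We have $\ln\xi_m(x)=-H(m)+\langle\theta,y\rangle$. Expanding $q_z$ around $m$ and using (3) gives the identity
$$e^{-q_z(x)}=\xi_m(x)\exp\big(S(u)-\langle\nabla f_\lambda(m),y\rangle-\tfrac12y^{\top}By\big). \tag{5}$$

*The left inequality.* Let $R_a(x)=f_a(x)-f_a(m)-\langle\nabla f_a(m),y\rangle$, which has mean zero under $\xi_m$. Each difference $\partial_if_a(x)-\partial_if_a(m)$ also has mean zero, and it changes by $O(\beta/n)$ when a bit is flipped. Its variance is thus $O(\beta^2/n)$, and the Efron–Stein inequality gives $\operatorname{Var}R_a=O(\beta^2)$.

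By the inequalities of Chebyshev, McDiarmid and Markov, there is a set $G$ with $\xi_m(G)\ge1/2$ on which, for all $a$,
$$|R_a|=O(\beta),\qquad\|\nabla R_a\|_\infty=O\big(\beta\sqrt{(\ln n)/n}\big),\qquad y^{\top}By=O(\beta^2).$$
Changing $O(\sqrt n)$ bits of a point of $G$ leaves $|R_a|=O(\beta\sqrt{\ln n})$, by Taylor's formula and (1). It also leaves $y^{\top}By=O(\beta^2)$, by (2).

Apply Lemma 2.2 to $G$ and the vectors $\partial_if(m)/(e\beta\sqrt r)$. We obtain a set of probability $n^{-O(1)}$ on which
$$|\langle\nabla f_\lambda(m),y\rangle|=O(\beta),\qquad\|f(x)-F(u)\|_1=O(\beta\sqrt{\ln n}),\qquad y^{\top}By=O(\beta^2).$$
Multiply (5) by $w(x)$ and sum over this set. Since $\beta\sqrt{\ln n}\le\beta^2+\ln n$, we get $e^{\Psi(u)}\lesssim Z(z)$.

*The right inequality.* By (5) and Lemma 2.4,
$$\sum_xe^{\langle\lambda,f(x)-F(u)\rangle-q_z(x)}\le e^{S(u)+O(\beta^2)} . \tag{6}$$
Let $\mathcal J$ be the set of $j\in\mathbb Z^r$ with $\|j\|_\infty\le e\beta n+1$. It has $n^{O(1)}$ elements. Group the points $x$ according to $j=\lfloor f(x)\rfloor\in\mathcal J$.

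The function $\Phi(\lambda)=\max_m(f_\lambda-q_z+H)(m)$ is a maximum of affine functions of $\lambda$, attained at a unique point of a compact set. Its gradient is therefore $F(\lambda,z)$. Given $j$, choose $\lambda\in[-1,1]^r$ to minimize $\Phi(\lambda)-\langle\lambda,j\rangle$, and write $F=F(\lambda,z)$.

Optimality forces $\lambda_a=1$ when $F_a<j_a$, and $\lambda_a=-1$ when $F_a>j_a$. So $\langle\lambda,j-F\rangle=\|j-F\|_1$. Every $x$ in group $j$ then satisfies
$$\phi(f(x))\le\phi(F)+\|j-F\|_1+r\le\phi(F)+\langle\lambda,f(x)-F\rangle+2r .$$
By (6), the group contributes at most $e^{\Psi(\lambda,z)+O(\beta^2)}$ to $Z(z)$. Summing over $j$ proves (4). ■

### 2.3 Evaluating the Integral

The integral has dimension $\kappa=k+r=O(\beta^2)$, and its integrand can be sharply peaked. The next lemma integrates the exponential of a polynomial without locating the peaks. We write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

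**Lemma 2.7** *Let $s\ge\max(2,\kappa)$ be an integer, and let $D\ge4$ be even with $2^D\ge\kappa s$. Let $P$ be a polynomial in $\kappa$ variables with rational coefficients, $\deg P<D$ and $\|P\|_1\le s/4$. In time $D^{O(\kappa)}s^{O(1)}$ one can compute a number $\mathcal I$ with*
$$\tfrac16\int_{[-1/2,1/2]^\kappa}e^P\;\le\;\mathcal I\;\le\;4\int_{[-2,2]^\kappa}e^P .$$

**Proof:** Put $\nu(v)=\sum_av_a^D$ and $\mathcal I^*=\int_{\mathbb R^\kappa}e^{P-s\nu}$. We have $|P|\le\frac s4(1+\nu)$ and $\int e^{-s\nu/2}\le2^\kappa$.

On the small cube $s\nu\le1$, and the integral of $e^P$ there is at least $e^{-s/4}$. Outside the large cube $\nu\ge16$, so that region contributes at most $e^{s/4-4s}2^\kappa\le e^{-s/4}$ to $\mathcal I^*$. Hence
$$e^{-1}\int_{[-1/2,1/2]^\kappa}e^P\le\mathcal I^*\le2\int_{[-2,2]^\kappa}e^P,$$
and it suffices to approximate $\mathcal I^*$ within a factor 2.

For a multi-index $\alpha$, define
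$$\mu(\alpha,\ell)=\frac1{\ell!}\int_{\mathbb R^\kappa}v^\alpha P^\ell e^{-s\nu}\,dv .$$
Truncating the series of $e^P$ after $\ell_0$ terms leaves an error of at most $2^{-\ell_0}e^{2|P|}$. So $\sum_{\ell<\ell_0}\mu(0,\ell)$ differs from $\mathcal I^*$ by at most $2^{\kappa-\ell_0}e^{s/2}$. Since $\mathcal I^*\ge e^{-1-s/4}$, some $\ell_0=O(s)$ makes this error at most $\mathcal I^*/4$.

We tabulate $\mu(\alpha,\ell)$ for $\ell<\ell_0$ and $|\alpha|\le(\kappa+1)D$. The table has $D^{O(\kappa)}\ell_0$ entries. For $\ell=0$, the entry is zero if some $\alpha_a$ is odd. Otherwise it equals
$$\prod_a\frac2D\,\Gamma\Big(\frac{\alpha_a+1}D\Big)s^{-(\alpha_a+1)/D},$$
where $\Gamma$ is the gamma function.

Now let $\ell\ge1$, and write $P=\sum_\eta P_\eta v^\eta$. If every $\alpha_a<D$, use
$$\mu(\alpha,\ell)=\frac1\ell\sum_\eta P_\eta\,\mu(\alpha+\eta,\ell-1).$$
Otherwise write $\alpha=\alpha'+De_a$. The derivative of $v_av^{\alpha'}P^\ell e^{-s\nu}$ with respect to $v_a$ has integral zero, which gives
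$$sD\,\mu(\alpha,\ell)=(\alpha'_a+1)\mu(\alpha',\ell)+\sum_\eta\eta_aP_\eta\,\mu(\alpha'+\eta,\ell-1).$$
Since $|\eta|<D$, both recurrences stay inside the table.

Each dependency either lowers $\ell$, or keeps $\ell$ and lowers $|\alpha|$ by $D$. Chains of dependencies thus have length $O(\kappa s)$, and each step magnifies absolute errors by a factor $O(s)$. So $\mathrm{poly}(s,D)$ bits of precision suffice. ■

**Proof of Theorem 2.1(a):** The function $\phi$ need not be analytic, so we first separate it from the integrand. For $j\in\mathcal J$ let
$$G_j(u)=S(u)-\sum_a(F_a(u)-j_a)^2 .$$
For real $u\in\mathcal D^+$,
$$\sum_{j\in\mathcal J}e^{\phi(j)+G_j(u)}=\Theta(1)\,e^{\Psi(u)} . \tag{7}$$
The lower bound comes from the $j$ nearest to $F(u)$. The upper bound holds because $\sum_{j\in\mathbb Z^r}e^{\|j-F\|_1-\|j-F\|^2}=O(1)$.

Tile $\mathcal D$ by $\beta^{O(\beta^2)}$ cubes of side $h$, where $1/h=\lceil8\kappa/\rho\rceil$. Fix $j$ and the center $u_0$ of a cube, and put $g(v)=G_j(u_0+hv)$. By Lemma 2.5, $g$ is holomorphic for $\|v\|_\infty\le8\kappa$ and is bounded there by an integer $A=n^{O(1)}$. We may assume $A\ge\kappa$. The Taylor coefficients of $g$ are real and satisfy $|g_\alpha|\le A(8\kappa)^{-|\alpha|}$. Hence $\sum_\alpha|g_\alpha|4^{|\alpha|}\le2A$.

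Let $s=16A$, and let $D=O(\log n)$ be even with $2^D\ge\kappa s$. Evaluate $g$ at the $D^\kappa$ points whose coordinates are $D$th roots of unity. A discrete Fourier transform gives, for $|\alpha|<D$, the numbers
$$P_\alpha=\sum_{\alpha'\equiv\alpha\ (\mathrm{mod}\ D)}g_{\alpha'} .$$
The polynomial $P=\sum_{|\alpha|<D}P_\alpha v^\alpha$ has $\|P\|_1\le2A$, and on $[-2,2]^\kappa$,
$$|P-g|\le2\sum_{|\alpha|\ge D}|g_\alpha|2^{|\alpha|}\le4A\,2^{-D}\le1/4 .$$
Computing the coefficients to $O(\kappa D)$ bits keeps $\|P\|_1\le s/4$ and $|P-g|\le1$. Let $\mathcal I(j,u_0)$ be the number that Lemma 2.7 returns for $P$. We output
$$\hat Z=n^{k/2}h^\kappa\sum_{j,\,u_0}e^{\phi(j)}\,\mathcal I(j,u_0).$$

The cubes cover $\mathcal D$. Their fourfold enlargements lie in $\mathcal D^+$ and cover almost every point at most $4^\kappa$ times. By (7) and Lemma 2.6, $Z\lesssim\hat Z\lesssim Z$.

The running time is $(\beta\log n)^{O(\beta^2)}n^{O(1)}$. This is $\beta^{O(\beta^2)}n^{O(1)}$, because $(\ln n)^\ell\le\ell!\,n$ for every $\ell$. ■

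### 2.4 Improving the Accuracy

**Proof of Theorem 2.1(b):** We use the walk of [SJ89], and give the short argument for the weighted case.

Fix the first few variables to a string $\pi$, and let $Z_\pi$ be the total weight of its extensions. After constant terms are absorbed into $\phi$, the restricted polynomials are $e\beta$-scaled in the remaining variables. So part (a) gives a deterministic estimate $\hat Z_\pi$ within a factor $K=e^{O(\beta^2)}n^{O(1)}$ of $Z_\pi$. For strings of length $n$ we use $w$ itself, computed with relative error much smaller than $\delta$.

Arrange the strings in a binary tree, and give the edge from $\pi$ to its parent the weight $\hat Z_\pi$. Run the lazy random walk on this weighted tree, computing weights as they are needed.

The edge above $\pi$ and all edges below $\pi$ together weigh at most $nKZ_\pi\le nK^2\hat Z_\pi$. Any vertex set that avoids the root lies in the subtrees of its topmost vertices, and the edges above those vertices leave the set. So the conductance is $\Omega(1/(nK^2))$.

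For a lazy reversible chain with conductance $\varphi$ and least stationary probability $\pi_{\min}$, the relative pointwise distance from stationarity after $\ell$ steps is at most $(1-\varphi^2/2)^\ell/\pi_{\min}$ [SJ89]. Here $\ln(1/\pi_{\min})=n^{O(1)}$, by (1). Thus $\mathrm{poly}(n,K,\log(1/\delta))$ steps suffice.

In the stationary distribution, a leaf $x$ has probability proportional to $w(x)$. The leaves together have probability at least $1/(2nK)$. To sample, we repeat the walk until it ends at a leaf, giving up after $O(nK\log(1/\delta))$ trials.

The root has stationary probability at least $1/(2nK^2)$, and
$$Z=(\hat Z_0+\hat Z_1)\,\frac{\Pr[\text{leaf}]}{\Pr[\text{root}]} .$$
To estimate $Z$, we estimate both probabilities from $\mathrm{poly}(n,K,1/\delta)$ independent walks. ■

### 2.5 From Weights to Thresholds

**Proof of Theorem 1.4:** Replacing $x_i^2$ by $x_i$ makes each $p_a$ multilinear and changes $c$ by a constant factor. Put $\Delta=\epsilon n^{d-1}/10$. The polynomials $f_a=(p_a-p_a(0))/\Delta$ are $\beta$-scaled with $\beta=O(1/\epsilon)$. Define
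$$w_t(x)=\exp\big(-(t-p(x))_+/\Delta\big),\qquad Z_t=\sum_xw_t(x).$$
Theorem 2.1 applies, with $T=T_\epsilon$ and
$$\phi(v)=-\max_a\big((t-p_a(0))/\Delta-v_a\big)_+ .$$
Every solution has weight exactly 1.

Call $t\le\mathrm{OPT}$ *steep* if $N(t-s\Delta)>e^{s/2}N(t)$ for some $s>0$. Let $E$ consist of the steep thresholds and the interval $(\mathrm{OPT},\mathrm{OPT}+2n\Delta]$.

*The size of $E$.* On $(-\infty,\mathrm{OPT}]$, the function $\ln N$ is nonincreasing with values in $[0,n\ln2]$. Each steep $t$ is the right endpoint of a closed interval whose length is less than $2\Delta$ times the drop of $\ln N$ across it. Any disjoint family of such intervals has total length at most $2\Delta n\ln2$. By the Vitali covering lemma, the fivefold enlargements of some disjoint family cover all steep thresholds. So $E$ has measure at most $(10\ln2+2)n\Delta\le\epsilon n^d$.

If $t$ is steep, then so is every $t'<t$ with $N(t')=N(t)$. For integer-valued $p$, a steep integer $t$ therefore makes all of $(t-1,t]$ steep. Also, the interval above $\mathrm{OPT}$ then contains at most $2n\Delta$ integers. This gives the bound on the number of integers in $E$.

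*Thresholds outside $E$.* If $t>\mathrm{OPT}+2n\Delta$, then $Z_t\le(2/e^2)^n<1/3$. If $t\le\mathrm{OPT}$ is not steep, then
$$1\le N(t)\le Z_t=\int_0^\infty e^{-s}N(t-s\Delta)\,ds\le2N(t). \tag{8}$$

*Counting.* Estimate $Z_t$ within $1\pm\delta/4$. If the estimate is below $1/2$, output 0. This is correct, since $Z_t<1$ rules out solutions. Otherwise use $O(1/\delta^2)$ samples to estimate the fraction $N(t)/Z_t$ with additive error $\delta/100$. If the result is below $1/12$, answer "exceptional". If not, output the product of the two estimates.

Both estimates are accurate with probability at least $3/4$. In that case any numerical answer lies in $(1\pm\delta)N(t)$, and for $t\notin E$ the answer is not "exceptional".

*Sampling.* Draw $O(\log(1/\delta))$ samples from $w_t$, each with accuracy $\delta/8$, and output the first one that is a solution. For $t\le\mathrm{OPT}$ outside $E$, each trial succeeds with constant probability by (8). All solutions have equal weight, so each is output with probability $(1\pm\delta)/N(t)$. ■

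**Proof of Corollary 1.5:** Use Theorem 1.4 with $\epsilon/20$. Within each interval on which $N$ is a positive constant, the steep thresholds form an initial segment. So $E$ is a union of at most $2^n+1$ intervals. A uniformly random one of $2^{n+10}$ equally spaced points of $[t_0-\epsilon n^d,t_0]$ therefore avoids $E$ with probability at least $0.9$. ■

## 3 Applications

This section proves Theorem 1.2.

### 3.1 MAX-CUT, MAX-DICUT, MAX-HYPERCUT and MAX-$d$-SAT

We use the arithmetization of [AKK95]. Each edge or clause is a Boolean function of at most $d$ variables, and so it is a multilinear polynomial with coefficients $O(1)$. Let $p$ be the sum of these polynomials.

A given set of $i$ variables occurs together in $O(n^{d-i})$ edges or clauses. Hence $p$ is $O(1)$-smooth and integer valued, and Theorem 1.4 applies with $r=1$.

### 3.2 BISECTION and DENSE-$k$-SUBGRAPH

These problems impose the exact equation $\sum_ix_i=k$. We show that Theorem 1.4 remains true when $N(t)$ and $\mathrm{OPT}$ refer only to points that satisfy it, provided $\alpha n\le k\le(1-\alpha)n$ for a fixed $\alpha>0$.

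Let $Y_j$ be the total weight $w_t$ of the points with exactly $j$ ones. By (1), flipping one bit changes $w_t$ by a factor of at most $e^{e\beta}$. Summing over adjacent pairs of points in consecutive levels gives
$$(j+1)Y_{j+1}\le e^{e\beta}(n-j)Y_j .$$
So $Y_{j+1}\le e^{e\beta}Y_j/\alpha$ for $j\ge k$. Symmetrically, $Y_{j-1}\le e^{e\beta}Y_j/\alpha$ for $j\le k$.

Put $\Lambda=\lceil e\beta+\ln(2/\alpha)\rceil$, and multiply the weight by $\exp(-\Lambda|\sum_ix_i-k|)$. Theorem 2.1 still applies, with the extra polynomial $f_{r+1}=\Lambda\sum_ix_i$ and a scale parameter that is still $O(1/\epsilon)$. Solutions keep weight 1. The new total weight is at most
$$Y_k\Big(1+2\sum_{i\ge1}2^{-i}\Big)=3Y_k .$$

Define $E$ as before, using the restricted counts. For a non-steep $t\le\mathrm{OPT}$, the calculation in (8) gives $Y_k\le2N(t)$, so the solutions carry at least $1/6$ of the weight. For $t>\mathrm{OPT}+2n\Delta$, the total weight is at most $3(2/e^2)^n<1/3$, since $n\ge2$. The algorithms of Section 2.5 therefore work unchanged.

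For DENSE-$k$-SUBGRAPH, take $p$ to be the sum of $x_ix_j$ over the edges. For BISECTION, take $k=n/2$, and negate both the cut polynomial and the threshold. This completes the proof of Theorem 1.2.

## 4 Exceptional Thresholds

**Proposition 4.1** *For 1-smooth quadratic polynomials with $\mathrm{OPT}\ge n^2/200$, it is $\mathcal{NP}$-hard to approximate $N(0)$ within a factor $2^{n/10}$.*

**Proof:** Take a MAX-CUT instance with $\ell\ge4$ vertices and a target $1\le K\le\binom\ell2$. Put $b=\ell^2$. Use variables $x\in\{0,1\}^\ell$, $y\in\{0,1\}^b$ and $z\in\{0,1\}^{10b}$, so that $n\le12b$. Write $|y|$ and $|z|$ for the numbers of ones, and let
$$p=\frac{\mathrm{cut}(x)-K}{b}+|y|\,(|z|-9b).$$
The first term has absolute value below $1/2$. The polynomial is 1-smooth, and $\mathrm{OPT}\ge b^2-1/2\ge n^2/200$.

The binary entropy of $0.1$ is below $0.47$, so at most $2^{\ell+b+4.7b}\le2^{7b}$ points have $|z|\ge9b$. Any other point satisfies $p\ge0$ exactly when $y=0$ and $\mathrm{cut}(x)\ge K$.

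If no cut reaches $K$, then $N(0)\le2^{7b}$. If some cut does, then taking $y=0$ and $z$ arbitrary shows that $N(0)\ge2^{10b}$. An approximation within $2^{n/10}\le2^{1.2b}$ distinguishes the two cases. ■

## 5 Conclusion

Smoothness is enough to count and sample the solutions of a fixed number of polynomial inequalities at all but a small set of thresholds. Several questions remain open.

Can the factor $\log(1/\epsilon)$ in the exponent be removed, so that counting matches the fastest algorithms for search? It enters through the number of cubes in Section 2.3 and through the degree of the approximating polynomials.

Can the estimate be derandomized? At feasible thresholds outside $E$, Theorem 2.1(a) and (8) already give $N(t)$ deterministically within a factor $2^{O(1/\epsilon^2)}n^{O(1)}$. Randomness is used only to reduce this factor to $1\pm\delta$.

Finally, when the minimum bisection has value $o(n^2)$, all the near-optimal thresholds may lie in our exceptional set. It would be interesting to count near-minimum bisections of everywhere-dense graphs in that range.

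## References

[AKK95] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995. Journal version in *JCSS* 58, 1999.

[BCCF26] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[BH10] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45, 2010.

[BK26] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[BLM03] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.

[BLS13] A. Bostan, P. Lairez, and B. Salvy. Creative telescoping for rational functions using the Griffiths–Dwork method. *ISSAC*, 2013.

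[BW26] X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[CD16] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299, 2016.

[dlV96] W. Fernandez de la Vega. MAX-CUT has a randomized approximation scheme in dense graphs. *Random Struct. Algorithms* 8, 1996.

[DS14] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[Dye03] M. Dyer. Approximate counting by dynamic programming. *STOC*, 2003.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM* 45, 1998.

[JKM18] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. *COLT*, 2018.

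[JKR19] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

[KLR22] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

[LMY22] D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.

[MS08] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

[PY11] G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

[Ris16] A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

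[Yar14] G. Yaroslavtsev. Going for speed: sublinear algorithms for dense r-CSPs. arXiv:1407.7887, 2014.
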